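\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\Tr{{\rm Tr}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\Acal{\mathcal{A}}
\def\Ecal{\mathcal{E}}
\def\Lcal{\mathcal{L}}
\def\Rcal{\mathcal{R}}
\def\Scal{\mathcal{S}}
\def\sR{\mathsf{R}}
\def\sS{\mathsf{S}}
\def\sH{\mathsf{H}}

\begin{document}

\title{The Exact Exponential Price of Adversarial Generalization for Quantum Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, to first order in the exponent, how many samples a quantum classifier needs for its adversarial training loss to predict its adversarial test loss, uniformly over bounded observables. The result covers $\ell_p$ attacks on the classical input for $1<p<\infty$, every rotation embedding with a fixed number of layers and arbitrary entangling gates, and every Gaussian-smoothed data distribution. The sample exponent for attacks up to a given budget equals the largest quantum compression rate that such an attack can give to the embedded data. For shallow circuits and Gaussian classes this rate is a von Neumann entropy. For angle embedding we compute it in closed form, also for $p=\infty$, and find that every positive budget multiplies the sample complexity by a factor exponential in the input dimension $d$. This disproves a recent claim that the cost of adversarial training vanishes for rotation embeddings in high dimension. The cost cannot always be avoided by changing the algorithm: we construct robustly separable tasks on which all observables generalize conventionally from ${\rm poly}(d)$ samples, while every learner needs $2^{0.99d}$ samples to become robust.
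\end{abstract}

\maketitle

\section{Introduction}

\textbf{Context and Motivation:} Small changes to the input can reverse the decision of a quantum classifier \cite{Lu}. The usual defense is adversarial training, which minimizes the worst loss in a neighborhood of each training point \cite{Madry}. This defense is useful only if robustness on the training set carries over to new data, and in classical models that can require additional samples \cite{Schmidt,Yin}.

Georgiou, Thomas, Jose and Simeone \cite{GTJS} asked how large the additional cost is for quantum classifiers, and how it depends on the embedding. They derived upper bounds on the adversarial Rademacher complexity (ARC). Their main conclusion is that, for rotation embeddings of a $d$-dimensional input, the excess over the conventional Rademacher complexity decays exponentially with $d$. They left open the problem of lower bounds under attacks on the classical input.

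This paper gives upper and lower bounds with the same exponent. They show that the price of robustness for rotation embeddings can \emph{grow} exponentially with $d$, and they identify the quantity that sets it.

\textbf{Quantum Classifiers and Quantum Embeddings:} A quantum classifier prepares a state $\rho(\x)$ from $\x\in\mathbb{R}^d$ and outputs the sign of $\Tr(A\rho(\x))$ for a trained observable $A$. In a rotation embedding, the features are used as angles of Pauli rotations. The Hilbert space is exponentially large, but the embedded data may occupy a small subspace of it. Conventional generalization depends on the size of that subspace \cite{Banchi}. An adversary can push the data out of it, into directions that clean samples never probe.

\textbf{Research Questions:} We answer three questions.
\begin{itemize}
\item Which property of the embedding and the data determines the sample complexity of adversarial generalization?
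\item How large is the resulting cost for the embeddings in common use?
\item Can a different learning algorithm always avoid it?
\end{itemize}

\textbf{Technical Challenges:} The inner optimization of adversarial training is nonconvex, and for an entangling embedding it has no usable formula. Moreover, it is not enough to show that the attacked states span a large space. The attack ball of a \emph{single} training point can already span exponentially many dimensions, and a classifier with small adversarial training loss is constrained on all of them. A lower bound must find states that test points can reach and training points cannot.

\textbf{Main Contributions:} Call an attack \emph{oblivious} if it perturbs the data without seeing the classifier. Our main result is the identity
\begin{align}
&\text{adversarial sample exponent}\nonumber\\
&\quad=\sup_{\text{oblivious attacks}}\ \bigl(\text{compression rate}\nonumber\\[-1mm]
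&\hspace{3.4cm}\text{of the attacked data}\bigr).\label{eq:informal}
\end{align}
The sample exponent is the least rate $R$ at which $e^{Rd}$ samples give uniform generalization for all budgets up to $\epsilon$. Table~\ref{tab:main} lists the forms that \eqref{eq:informal} takes.
\begin{itemize}
\item Theorems~\ref{thm:upper} and \ref{thm:lower} prove \eqref{eq:informal} with no restriction on the entangling gates. The lower bound rests on a rigidity property of minimal perturbations in high dimension (Lemma~\ref{lem:rigid}).
\item For shallow circuits the exponent is a maximal von Neumann entropy (Theorem~\ref{thm:entropy}). For angle embedding it has a closed form (Theorem~\ref{thm:angle}). In one example, a budget of $0.3$ per feature raises the sample complexity from about $2^{0.08d}$ to about $2^{0.58d}$.
\item A polynomial-versus-exponential separation holds for \emph{all} learning algorithms, including those that output arbitrary classical predictors (Theorem~\ref{thm:all}).
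\end{itemize}

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{llll}
Embedding & Data & Attack & Exponent\\
\hline
Any rotation & Smoothed & $1<p<\infty$ & $\sS(\epsilon)$\\
Shallow & Gaussian & $1<p<\infty$ & $\sH(\epsilon)$\\
Angle & Gaussian & $1<p\le\infty$ & $h(\min\{q_p(\epsilon),\frac12\})$\\
\end{tabular}
\end{ruledtabular}
\caption{Exact sample exponents. The compression rate $\sS$, the entropy rate $\sH$ and the probability $q_p$ are defined in \eqref{eq:S}, \eqref{eq:H} and \eqref{eq:q}, and $h$ is the binary entropy. The second row holds wherever $\sH$ is right-continuous.}
\label{tab:main}
\end{table}

\textbf{Related Works:} The closest work is \cite{GTJS}, whose model we adopt. Its predecessor \cite{GJS} treats attacks on the quantum state. Without an adversary, Banchi, Pereira and Pirandola \cite{Banchi} bound the generalization error by a R\'enyi mutual information, and Caro \emph{et al.} \cite{Caro} bound it by the number of trainable gates. The case $\epsilon=0$ of \eqref{eq:informal} is a form of the known link between quantum covering and compression \cite{AW,Schumacher}. Dowling \emph{et al.} \cite{Dowling} observed that small changes to all features can move an angle-embedded state far. We know of no earlier lower bound on the adversarial generalization error of rotation embeddings under classical attacks.

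In classical learning, polynomial costs of robustness are known for Gaussian models \cite{Schmidt} and for the ARC of linear classes \cite{Yin}. Reference \cite{BPR} discusses the role of the size of the family of distributions. In the worst case over distributions, robust learning of a VC class has recently been shown to need no more samples than ordinary learning, up to constants \cite{Montasser,HS}. This is consistent with our results. The worst-case conventional cost here is already exponential, and we ask whether the savings due to structured data survive an attack.

Several of our tools have known origins. The upper bound discretizes the attack ball and covers in the supremum norm, as in \cite{MLK}. Lemma~\ref{lem:local} uses the low-weight truncation of \cite{CGMSY}. Probing near-optimizers by resampling Gaussian noise is familiar from disordered systems \cite{Chatterjee}. Theorem~\ref{thm:entropy} uses the polynomial method for shallow circuits \cite{EH,AM}. In Theorem~\ref{thm:all}, placing oppositely labeled candidates around a common attack point follows the robust shattering argument of \cite{MHS}.

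\section{Quantum Classifiers}

Examples are pairs $(\x,y)$ with $\x\in\mathbb{R}^d$ and equiprobable labels $y\in\{\pm1\}$. The input is embedded as an $n$-qubit pure state $\rho(\x)=|\psi(\x)\rangle\langle\psi(\x)|$. For a Hermitian matrix $A$ we write
\[
f_A(\x)=\Tr(A\rho(\x)).
\]
The classifiers are ${\rm sgn}(f_A)$ with $A$ in
\[
\Acal=\{A: A=A^\dagger,\ \|A\|_\infty\le1\}.
\]
This is the operator-norm class of \cite{GTJS}, and it describes all two-outcome measurements.

Perturbations are measured in the normalized norms
\[
|\vv|_p=\Bigl(\frac1d\sum_{j=1}^d|v_j|^p\Bigr)^{1/p},\qquad |\vv|_\infty=\max_j|v_j|,
\]
so that a budget is a perturbation per feature and $|\vv|_1\le|\vv|_p$. Our budget $\epsilon$ is the budget $\epsilon d^{1/p}$ of \cite{GTJS}. Let $B(\x,r)=\{\z:|\z-\x|_p\le r\}$. Logarithms are natural, and $h(q)=-q\log q-(1-q)\log(1-q)$.

\subsection{Quantum Embedding Schemes}

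An \textbf{$L$-layer rotation embedding} is any map
\begin{equation}
|\psi(\x)\rangle=V_Te^{-ix_{j_T}O_T}\cdots V_1e^{-ix_{j_1}O_1}V_0|0\rangle,\label{eq:emb}
\end{equation}
where the $O_t$ are Pauli operators, the $V_t$ are arbitrary fixed unitaries, and each feature index occurs at most $L$ times among $j_1,\dots,j_T$. This includes the angle, dense and repeated embeddings of \cite{GTJS}. All embeddings below have this form. Changing one gate at a time gives
\begin{equation}
\|\psi(\z)-\psi(\z')\|\le Ld\,|\z-\z'|_1.\label{eq:lip}
\end{equation}

A family of embeddings is \textbf{shallow} if $n=O(d)$ and \eqref{eq:emb} is a circuit of bounded depth in one- and two-qubit gates, with any connectivity. The simplest example is \textbf{angle embedding},
\[
|\psi(\x)\rangle=\bigotimes_{j=1}^d\bigl(\cos x_j|0\rangle+\sin x_j|1\rangle\bigr).
\]

\section{Generalization Error: Learning-Theoretic Preliminaries}

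\subsection{Adversarial Generalization Error}

Fix a loss $\phi:[-1,1]\to[0,1]$ and constants $\eta\ge\eta_0>0$ with
\[
\eta_0(t'-t)\le\phi(t)-\phi(t')\le\eta(t'-t)\quad\text{for }t\le t'.
\]
Examples are the sigmoid loss and the single-shot error probability $(1-t)/2$. The adversarial loss with budget $r$ is
\[
\ell_r(A,\x,y)=\phi\Bigl(\min_{\z\in B(\x,r)}yf_A(\z)\Bigr).
\]
Let $\Lcal_r(A)$ be its expectation, and $\widehat\Lcal_r(A)$ its average over $m$ independent examples. The uniform adversarial generalization error and the ARC are
\begin{align*}
G_m(r)&=\E\sup_{A\in\Acal}\bigl[\Lcal_r(A)-\widehat\Lcal_r(A)\bigr],\\
\Rcal_m(r)&=\E\sup_{A\in\Acal}\frac1m\sum_{i=1}^m\sigma_i\min_{\z\in B(\x_i,r)}y_if_A(\z),
\end{align*}
where the $\sigma_i$ are independent uniform signs. The conventional quantities are obtained at $r=0$. Symmetrization and contraction \cite{LT} give
\begin{equation}
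G_m(r)\le2\eta\,\Rcal_m(r).\label{eq:sym}
\end{equation}
We bound $\Rcal_m$ from above and $G_m$ from below, so each bound applies to both.

In asymptotic statements, an embedding and a distribution are given for each $d$, and all other parameters are fixed. The \emph{sample exponent} is
\[
\sR(\epsilon)=\inf\Bigl\{R>0:\ \lim_{d\to\infty}\,\sup_{0\le r\le\epsilon}G_{\lceil e^{Rd}\rceil}(r)=0\Bigr\}.
\]

\emph{Remark 1:} The supremum over $r$ removes a degeneracy. For angle embedding with $r\ge\pi/2$, every ball reaches every embedded state. The loss then depends only on the label, and generalization is trivial. Corollary~\ref{cor:main} says when the supremum can be dropped. \qed

\subsection{Oblivious Attacks and Compression}

\begin{definition}
An \emph{oblivious attack} with budget $r$ is a random vector $\z$, jointly distributed with $(\x,y)$, such that $\z\in B(\x,r)$ almost surely. Let $\Scal_r^y$ be the set of the resulting class averages $\E[\rho(\z)\,|\,y]$. For an integer $K\ge0$, the \emph{adversarial spectral tail} is
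\[
\Delta_r^y(K)=\sup_{\tau\in\Scal^y_r}\sum_{k>K}\lambda_k(\tau),\qquad\Delta_r=\max_y\Delta_r^y,
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues.
\end{definition}

The tail is the weight lost when the attacked source is compressed to $K$ dimensions \cite{Schumacher}. The \emph{adversarial compression rate} is
\begin{equation}
\sS(\epsilon)=\inf\Bigl\{R>0:\ \lim_{d\to\infty}\Delta_\epsilon(\lceil e^{Rd}\rceil)=0\Bigr\}.\label{eq:S}
\end{equation}
Its definition involves no classifier, loss or training set.

\section{Adversarial Sample Complexity of Binary Classifiers}

\subsection{Matching Upper and Lower Bounds}

The upper bound holds for every data distribution.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all $p\in[1,\infty]$, $\epsilon\ge0$ and $K,m\ge1$,
\[
\Rcal_m(\epsilon)\le3\sqrt{\Delta_\epsilon(K)}+C\sqrt{\frac{Kd}{m}}\,\log^{3/2}\bigl(2(1+\epsilon)Ldm\bigr).
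\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The lower bound requires a fixed, arbitrarily small amount of noise in the data.

\begin{assumption}\label{as:smooth}
The input is $\x=\x_0+s\g$ for a fixed $s>0$, where $\g$ is a standard Gaussian vector independent of $(\x_0,y)$. The law of $\x_0$ given $y$ is arbitrary.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let $1<p<\infty$ and $\epsilon,a>0$. There are $c\in(0,\epsilon]$ and a sequence $\xi_d\to0$, depending only on $(p,\epsilon,a,s,L,\phi)$, with the following property. For every $L$-layer rotation embedding, every distribution satisfying Assumption~\ref{as:smooth} and every $m\ge d$,
\begin{equation}
\sup_{0\le r\le\epsilon}G_m(r)\ge\frac{\eta_0c}{2\epsilon}\,\Delta_\epsilon\bigl(\lceil me^{ad}\rceil\bigr)-\xi_d.\label{eq:low1}
\end{equation}
Moreover, for every $K\ge0$,
\begin{equation}
G_m(\epsilon)\ge\eta_0\Delta_\epsilon\bigl(K+\lceil me^{ad}\rceil\bigr)-\eta\Delta_{\epsilon-c}(K)-\xi_d.\label{eq:low2}
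\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{sec:sketch} gives an outline and Appendix~\ref{app:lower} the full argument.
\end{proof}

Since $a$ is arbitrary, the two bounds meet.

\begin{corollary}[Exact exponent]\label{cor:main}
Under Assumption~\ref{as:smooth}, for $1<p<\infty$ and every $\epsilon\ge0$,
\[
\sR(\epsilon)=\sS(\epsilon).
\]
The exponent is unchanged if $G_m$ is replaced by $\Rcal_m$. If $\sS(r)<\sS(\epsilon)$ for all $r<\epsilon$, it is also unchanged if only the budget $r=\epsilon$ is considered. The identity $\sR(0)=\sS(0)$ holds without Assumption~\ref{as:smooth}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By the last statement, the compression rate of an attacked distribution is its conventional sample exponent. Thus, in the exponent, generalizing against an adversary who sees the classifier is exactly as hard as generalizing conventionally on the worst distribution that an oblivious adversary can create.

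\subsection{Impact of Quantum Embeddings}

We say that the data have \emph{Gaussian classes} if $\x$ given $y$ has law $\mathcal{N}(\boldsymbol\mu_y,s^2I)$, with arbitrary means and fixed $s>0$. With $H(\tau)=-\Tr(\tau\log\tau)$, define
\begin{equation}
\sH(\epsilon)=\limsup_{d\to\infty}\ \frac1d\max_y\sup_{\tau\in\Scal^y_\epsilon}H(\tau).\label{eq:H}
\end{equation}

\begin{theorem}\label{thm:entropy}
For a shallow embedding, Gaussian classes and $1<p<\infty$,
\[
\sH(\epsilon)\le\sR(\epsilon)\le\sH(\epsilon')\quad\text{for all }\epsilon'>\epsilon\ge0.
\]
Hence $\sR(\epsilon)=\sH(\epsilon)$ for all but countably many $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

Shallow embeddings can therefore be compared by one number, the largest entropy that an attack can give to a class average. For angle embedding this is a one-dimensional problem. Let $X\sim\mathcal{N}(0,s^2)$ and
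\begin{equation}
q_p(\epsilon)=\sup\bigl\{\E\sin^2Z:\ \|Z-X\|_{L^p}\le\epsilon\bigr\},\label{eq:q}
\end{equation}
where $Z$ ranges over random variables coupled with $X$. In particular,
\begin{align*}
q_p(0)&=\tfrac12\bigl(1-e^{-2s^2}\bigr),\\
q_\infty(\epsilon)&=\E\max_{|v|\le\epsilon}\sin^2(X+v).
\end{align*}

\begin{theorem}\label{thm:angle}
Consider angle embedding with Gaussian classes.

(a) For $1<p\le\infty$ and $\epsilon\ge0$,
\[
\sR(\epsilon)=h\bigl(\min\{q_p(\epsilon),\tfrac12\}\bigr).
\]
This exceeds $\sR(0)$ for every $\epsilon>0$. If $q_p(\epsilon)<1/2$, it is also the exponent for the single budget $r=\epsilon$.

(b) Let $p=\infty$ and $q_\infty(\epsilon)<1/4$. Suppose that the two means differ by $\pi/2$ in at least half of the coordinates and agree in the others. Let $m=\lceil e^{Rd}\rceil$ with $\sR(0)<R<\sR(\epsilon)$. Then
\[
\Rcal_m(0)\to0,\qquad\Rcal_m(\epsilon)\to1.
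\]
Furthermore, with probability tending to one, some $A\in\Acal$ has
\begin{gather*}
\widehat\Lcal_\epsilon(A)=\phi(1)+o(1),\qquad\Lcal_0(A)=\phi(1)+o(1),\\
\Lcal_\epsilon(A)=\phi(-1)-o(1).
\end{gather*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:angle}.
\end{proof}

The means used in the experiments of \cite{GTJS} satisfy the condition on the means in (b). The observable in (b) asymptotically attains the best possible adversarial training loss and clean test loss, together with the worst possible adversarial test loss.

\emph{Remark 2:} In our units, Theorem~3 and Proposition~1 of \cite{GTJS} assert that $\Rcal_m(\epsilon)\le\Rcal_m(0)+O((2\epsilon)^d/\sqrt m)$ for angle embedding. Part (b), with $s=0.1$ and $\epsilon=0.3$, shows that this is false. The error is in the proof of that proposition, where a difference of tensor products is evaluated as the tensor product of the differences. In fact, shifting all features by $\epsilon$ gives a state whose overlap with the original is $\cos^d\epsilon$. \qed

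\section{Sketch of Proof of Theorem~\ref{thm:lower}}\label{sec:sketch}

The proof uses three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first replaces a separate compression subspace for each attack by a single operator. Let
\[
\Ecal_K=\{E:\ 0\preceq E\preceq I,\ \Tr E\le K\}.
\]

\begin{lemma}\label{lem:minimax}
For all $r,K\ge0$,
\[
\Delta_r^y(K)=\min_{E\in\Ecal_K}\E\Bigl[\max_{\z\in B(\x,r)}f_{I-E}(\z)\,\Big|\,y\Bigr].
\]
\end{lemma}

The second says that a small ball of inputs occupies few dimensions, whatever the entangling gates are.

\begin{lemma}\label{lem:local}
For every $a>0$ there is $\delta=\delta(a,L)>0$ such that each $\z_0$ has a subspace $W(\z_0)$ of dimension at most $e^{ad}$ with
\[
{\rm dist}\bigl(\psi(\z),W(\z_0)\bigr)\le e^{-\delta d}\quad\text{if }|\z-\z_0|_1\le\delta.
\]
\end{lemma}

The third is the rigidity property. If an adversary has exponentially many well-separated targets, then a slightly resampled input reaches one of them with a strictly smaller budget. For an independent standard Gaussian vector $\g'$ and $t\in(0,1)$, put
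\begin{equation}
\x'=\x_0+s\bigl(\sqrt{1-t^2}\,\g+t\g'\bigr).\label{eq:OU}
\end{equation}
Then $(\x',y)$ has the same law as $(\x,y)$. Let $C_p=2(\E|g_1|^p)^{1/p}$, so that $|\g|_p\le C_p$ with probability tending to one.

\begin{lemma}\label{lem:rigid}
Let $1<p<\infty$ and $\epsilon,s,a,\delta>0$. There are $t\in(0,1)$, $c>0$ and $\xi_d\to0$, depending only on these parameters, with the following property. Fix $\x_0$, $\g$ with $|\g|_p\le C_p$, and $r\le\epsilon$. If $F\subseteq B(\x,r)$ consists of $\lceil e^{ad}\rceil$ points at pairwise $|\cdot|_1$-distance at least $\delta$, then
\[
\Pr_{\g'}\Bigl[\min_{\z\in F}|\z-\x'|_p\le r-c\Bigr]\ge1-\xi_d.
\]
\end{lemma}

To see how the lemmas combine, suppose that attacks with budget $r-c$ stay in a $K$-dimensional subspace, while some attack with budget $r$ spreads over many more dimensions. Call a perturbation \emph{escaping} if it leaves the subspace. By Lemma~\ref{lem:rigid}, the escaping perturbations of a typical point with budget $r$ form at most $e^{ad}$ clusters, since otherwise budget $r-c$ would suffice to escape. By Lemma~\ref{lem:local}, those of the whole training set occupy at most $me^{2ad}$ dimensions.

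Now choose an observable that gives the correct label on these dimensions and on the original subspace, and the wrong label elsewhere. It is robust on the training set. It is correct on only $K+me^{2ad}$ dimensions, so it fails under attack on new data. The full proof turns this into an inequality between the tails at budgets $r$ and $r-c$, and sums it over a grid of budgets.

\section{Extension to Arbitrary Learning Algorithms}

The preceding results concern uniform generalization, which is the notion bounded in \cite{GTJS}. They leave room for a particular algorithm to do better. The next theorem gives tasks on which no algorithm does. It uses $L$ consecutive layers of angle embedding, so that qubit $j$ is rotated by $Lx_j$.

\begin{theorem}\label{thm:all}
Let $p=\infty$, $L\ge1$ and $a,\gamma\in(0,1)$. For all large $d$, there are a budget $\epsilon=\epsilon_d<\pi/(4L)$ and a finite family of distributions with the following properties.

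(i) For every $\alpha>0$ there is $k$, independent of $d$, such that for large $d$ all members satisfy $\Rcal_m(0)\le\alpha$ whenever $m\ge d^k$.

(ii) Each member has an $A\in\Acal$ with $yf_A(\z)\ge1-\gamma$ for all $(\x,y)$ in its support and all $\z\in B(\x,\epsilon)$.

(iii) Let a possibly randomized algorithm map $m\le2^{(1-a)d}$ examples to a function $\hat g:\mathbb{R}^d\to\{\pm1\}$. For some member of the family,
\[
\Pr\bigl[\exists\,\z\in B(\x,\epsilon):\ \hat g(\z)\ne y\bigr]\ge\tfrac12-o(1),
\]
where the probability is over the training set, the algorithm and a test example.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

The exponent in (iii) is optimal. Theorem~\ref{thm:upper} with $K=2^d$ shows that $2^d\,{\rm poly}(d)$ samples suffice for adversarial training on any distribution.

\section{Numerical Examples}

We evaluate the formula of Theorem~\ref{thm:angle} for $p=\infty$. For $s=0.1$ it gives the following values.
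\begin{center}
\begin{tabular}{c|cccc}
$\epsilon$ & $0$ & $0.1$ & $0.2$ & $0.3$\\
\hline
$q_\infty(\epsilon)$ & $0.010$ & $0.035$ & $0.079$ & $0.140$\\
$\sR(\epsilon)/\log2$ & $0.08$ & $0.22$ & $0.40$ & $0.58$
\end{tabular}
\end{center}
A budget equal to the noise level already more than squares the sample complexity. The budget $0.3$ raises it to about the seventh power.

The experiments in \cite{GTJS} use $s=1$. There the conventional exponent is $0.987$ bits per qubit, and no exponent can exceed one bit. The exponential factor between the two sample complexities is then below $2$ for $d\le70$. This may explain why no growing gap was observed.

\section{Conclusion and Future Works}

For rotation embeddings, the sample exponent of adversarial generalization is the compression rate of the worst attacked version of the data. An embedding that concentrates clean data in a small subspace keeps this advantage only if it also concentrates their perturbations. Angle embedding does not, and on some tasks no learning algorithm can make up for this.

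Our results concern pure states and the class of all bounded observables. They do not imply exponential costs for circuits with polynomially many trainable gates. It remains open to find the exponent for mixed-state embeddings, and for general entangling embeddings at $p=1$ and $p=\infty$, where the proof of Lemma~\ref{lem:rigid} does not apply. Another open problem is to decide when gradient-based training selects the overfitting observables constructed here.

\appendix

\section{Preliminary Definitions and Results}\label{app:prelim}

We use the following standard facts. Here $\g$ is a standard Gaussian vector, and $C,c_0>0$ are universal constants.

\emph{(F1) Sudakov minoration} \cite{LT}. If $u_1,\dots,u_N$ have pairwise Euclidean distances at least $D$, then $\E\max_k\langle u_k,\g\rangle\ge c_0D\sqrt{\log N}$.

\emph{(F2) Dual Sudakov inequality} \cite{LT}. For a seminorm $\|\cdot\|_*$, the Euclidean unit ball can be covered by $\exp(C(\E\|\g\|_*)^2/\alpha^2)$ balls of $\|\cdot\|_*$-radius $\alpha$.

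\emph{(F3) Gaussian Poincar\'e inequality} \cite{Chatterjee}. A $\Lambda$-Lipschitz function of $\g$ has variance at most $\Lambda^2$.

\emph{(F4) Dudley's bound} \cite{BFT}. If $V\subseteq[-1,1]^m$ has supremum-norm covering numbers $N(\alpha)$, then for $0<\alpha_0\le1$,
\[
\E\sup_{v\in V}\frac1m\sum_i\sigma_iv_i\le C\alpha_0+C\int_{\alpha_0}^1\sqrt{\frac{\log N(\alpha)}{m}}\,d\alpha.
\]

\emph{(F5) Minimax theorem} \cite{Sion}. For a bi-affine function on a product of two finite-dimensional convex sets, one of them compact, the infimum and supremum can be exchanged.

\emph{(F6) Chebyshev approximation.} For $n\ge2$ and $k\ge1$, a rescaled Chebyshev polynomial $\chi$ of degree $k$ has $\chi(0)=1$ and $|\chi|\le2e^{-2k/\sqrt n}$ on $[1,n]$.

We also use $\sum_{k\le\theta N}\binom Nk\le e^{Nh(\theta)}$ for $\theta\le1/2$.

\section{Proofs of Lemmas~\ref{lem:minimax}--\ref{lem:rigid}}\label{app:lemmas}

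\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
For every state $\tau$,
\[
\sum_{k>K}\lambda_k(\tau)=\min_{E\in\Ecal_K}\Tr((I-E)\tau).
\]
The set $\Scal_r^y$ is convex because attacks can be mixed, and $\Ecal_K$ is convex and compact. By (F5),
\[
\Delta_r^y(K)=\min_{E\in\Ecal_K}\sup_{\tau\in\Scal_r^y}\Tr((I-E)\tau).
\]
For fixed $E$, the supremum is at most the expected maximum in the lemma. By \eqref{eq:lip}, that value is approached by attacks that choose the best perturbation from finer and finer finite nets of $B(0,r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Choose $\delta\in(0,1/8]$ with $Lh(4\delta)\le a$. For $\z=\z_0+\vv$, write each encoding gate as
\[
e^{-iz_jO}=e^{-iz_{0,j}O}(\cos v_j-iO\sin v_j).
\]
Expanding \eqref{eq:emb} gives $\psi(\z)=\sum_{S\subseteq[T]}\alpha_S(\vv)\psi_S$. The unit vectors $\psi_S$ do not depend on $\vv$, and $|\alpha_S(\vv)|\le\prod_{t\in S}|v_{j_t}|$.

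Let $W(\z_0)$ be the span of the $\psi_S$ with $|S|\le4\delta Ld$. Since $T\le Ld$, its dimension is at most $e^{Ldh(4\delta)}\le e^{ad}$. If $|\vv|_1\le\delta$, then $\sum_t|v_{j_t}|\le\delta Ld$. The remaining terms then have total norm at most
\[
e^{-4\delta Ld}\prod_{t=1}^T\bigl(1+e|v_{j_t}|\bigr)\le e^{(e-4)\delta Ld}\le e^{-\delta d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
All constants depend only on $(p,\epsilon,s,a,\delta)$. Let $V=F-\x$, so that $|\vv|_p\le r\le\epsilon$ for $\vv\in V$. Let $J(v)={\rm sgn}(v)|v|^{p-1}$, applied coordinatewise to vectors.

\emph{\textbf{Step 1} The vectors $J(\vv)$ are separated.} Choose $\Lambda\ge\delta$ with $4\epsilon^p/\Lambda^{p-1}\le\delta/4$, and take distinct $\vv,\vv'\in V$. The coordinates with $\max(|v_j|,|v_j'|)>\Lambda$ contribute at most
\[
\frac{2}{d\Lambda^{p-1}}\sum_j\bigl(|v_j|^p+|v_j'|^p\bigr)\le\frac\delta4
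\]
to $|\vv-\vv'|_1$. Those with $|v_j-v_j'|<\delta/4$ contribute at most $\delta/4$. The others therefore contribute at least $\delta/2$. Each contributes at most $2\Lambda/d$, so there are at least $\delta d/(4\Lambda)$ of them.

On these coordinates $|J(v_j)-J(v_j')|$ is bounded below by a positive constant, because $J$ is continuous and strictly increasing on $[-\Lambda,\Lambda]$. Hence, for some $c_1>0$,
\[
\|J(\vv)-J(\vv')\|_2\ge c_1\sqrt d.
\]

\emph{\textbf{Step 2} One of them is aligned with the noise.} By (F1), there is $c_2>0$ with
\[
\E\max_{\vv\in V}\langle J(\vv),\g'\rangle\ge2c_2d.
\]
Put $p'=p/(p-1)$. Then $\|J(\vv)\|_{p'}\le\epsilon^{p-1}d^{1/p'}$, and so
\[
\|J(\vv)\|_2\le\epsilon^{p-1}d^{\max\{1/2,\,1/p'\}}=o(d).
\]
By (F3) the maximum has variance $o(d^2)$. Thus, with probability $1-o(1)$ uniformly in $V$, we have $|\g'|_p\le C_p$ and $\langle J(\vv),\g'\rangle\ge c_2d$ for some $\vv\in V$. Fix such an outcome and such a $\vv$.

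\emph{\textbf{Step 3} The gain is of first order in $t$.} For real $v,w$, Taylor's formula gives
\begin{align*}
|v-w|^p\le{}&|v|^p-pJ(v)w\\
&+C'\bigl(|w|^p+\mathbf{1}_{p>2}|v|^{p-2}w^2\bigr),
\end{align*}
where $C'$ depends only on $p$. For $p\le2$ this uses that $J$ is H\"older continuous of order $p-1$. Take $w=stg_j'$, average over $j$, and apply H\"older's inequality to the last term. We obtain
\[
|\vv-st\g'|_p^p\le r^p-pc_2st+C''t^{\min\{p,2\}}.
\]
For small $t$ this is at most $r^p-c_2st$. By the mean value theorem,
\[
|\vv-st\g'|_p\le r-\frac{c_2st}{p\epsilon^{p-1}}.
\]
The point $\z=\x+\vv\in F$ satisfies
\[
\z-\x'=\vv-st\g'+s\bigl(1-\sqrt{1-t^2}\bigr)\g,
\]
and the last term has norm at most $C_pst^2$. The lemma follows with $c=c_2st/(p\epsilon^{p-1})-C_pst^2$, which is positive for a small fixed $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{\textbf{Step 1} Compress the observable.} Let $E_y$ attain the minimum in Lemma~\ref{lem:minimax} at budget $\epsilon$. Let $P$ project onto the sum of the eigenspaces of $E_{+1}$ and $E_{-1}$ with eigenvalue at least $1/2$. Then ${\rm rank}\,P\le4K$, and $I-P\preceq2(I-E_y)$ for both labels. Hence
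\[
\E\max_{\z\in B(\x,\epsilon)}\|(I-P)\psi(\z)\|^2\le2\Delta_\epsilon(K).
\]
For $A\in\Acal$ we have $|f_A(\z)-f_{PAP}(\z)|\le2\|(I-P)\psi(\z)\|$. By Jensen's inequality, replacing $A$ by $PAP$ changes $\Rcal_m(\epsilon)$ by at most $2\sqrt{2\Delta_\epsilon(K)}\le3\sqrt{\Delta_\epsilon(K)}$. The matrices $PAP$ have Hilbert--Schmidt norm at most $2\sqrt K$.

\emph{\textbf{Step 2} Discretize the attacks.} By the volumetric bound, $B(0,\epsilon)$ has a $(Ldm)^{-1}$-net $V$ in $|\cdot|_p$ with $|V|\le(1+2\epsilon Ldm)^d$. By \eqref{eq:lip}, restricting the perturbations to $V$ changes each minimum by at most $2/m$.

\emph{\textbf{Step 3} Cover the observables.} Fix the sample and put $N=m|V|$. On the Hermitian matrices with the Hilbert--Schmidt inner product, define
\[
\|A\|_*=\max_{i\le m,\ \vv\in V}|f_A(\x_i+\vv)|.
\]
This is a maximum over $N$ linear functionals of unit norm, so its Gaussian mean is at most $\sqrt{2\log(2N)}$. By (F2), the matrices $PAP$ have an $\alpha$-cover in $\|\cdot\|_*$ of log-cardinality $O(K\log(2N)/\alpha^2)$.

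Each discretized minimum is $1$-Lipschitz in $\|\cdot\|_*$. Thus (F4), with $\alpha_0=1/(2m)$, bounds the remaining Rademacher average by
\[
O\Bigl(\sqrt{K\log(2N)/m}\,\log(2m)\Bigr).
\]
Finally, $\log(2N)=O(d\log(2(1+\epsilon)Ldm))$. \qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}\label{app:lower}

Fix a label $y$, and write $\E_y$ for expectation given this label. Put $\omega(u)=\phi(1-2u)-\phi(1)$ for $u\in[0,1]$. This function is increasing, takes values in $[0,1]$, and satisfies $2\eta_0u\le\omega(u)\le2\eta u$. Define
\[
D_r(K)=\min_{E\in\Ecal_K}\E_y\,\omega\Bigl(\max_{\z\in B(\x,r)}f_{I-E}(\z)\Bigr)
\]
for $r\ge0$, and $D_r(K)=0$ for $r<0$. By Lemma~\ref{lem:minimax},
\begin{equation}
2\eta_0\Delta_r^y(K)\le D_r(K)\le2\eta\Delta_r^y(K)\qquad(r\ge0).\label{eq:DDelta}
\end{equation}

Let $a'=a/3$. Take $\delta$ from Lemma~\ref{lem:local} and then $t,c$ from Lemma~\ref{lem:rigid}, both with parameter $a'$. Decrease $c$ so that $c\le\min\{\delta/2,\epsilon\}$, and put $K_1=\lfloor me^{2a'd}\rfloor$. We show that, for all $r\in[0,\epsilon]$ and $K\ge0$,
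\begin{equation}
G_m(r)\ge\tfrac12\bigl[D_r(K+K_1)-D_{r-c}(K)\bigr]-o(1).\label{eq:step}
\end{equation}
Every $o(1)$ term in the proof of the theorem depends only on $d$ and the parameters listed there.

\emph{\textbf{Step 1} Find the level above which attacks are rigid.} Let $E$ attain $D_{r-c}(K)$, with $E=0$ if $r<c$. Call $F\subseteq B(\x,r)$ \emph{admissible} if it consists of $\lceil e^{a'd}\rceil$ points at pairwise $|\cdot|_1$-distance at least $\delta$. Define
\[
u(\x)=\max_{F\text{ admissible}}\ \min_{\z\in F}f_{I-E}(\z),
\]
with $u=0$ if no admissible set exists. The translated configurations $F-\x$ range over a fixed compact set, so the maximum is attained and $u$ is continuous.

We claim that
\begin{equation}
\E_y\,\omega(u(\x))\le D_{r-c}(K)+o(1).\label{eq:level}
\end{equation}
If $r<c$, no two points of the ball are $\delta$ apart, so $u=0$. Otherwise apply Lemma~\ref{lem:rigid} to a maximizing set $F$. With probability $1-o(1)$,
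\[
u(\x)\le\max_{\z\in B(\x',r-c)}f_{I-E}(\z).
\]
Since $\x'$ and $\x$ have the same law given $y$, this proves \eqref{eq:level}.

\emph{\textbf{Step 2} Construct the observable.} For each training point with $y_i=y$, let
\[
Z_i=\{\z\in B(\x_i,r):\ f_{I-E}(\z)>u(\x_i)\}.
\]
This set contains no admissible set. A maximal $\delta$-separated subset of $Z_i$ therefore has at most $e^{a'd}$ points, and every point of $Z_i$ is within $\delta$ of one of them. Let $W$ be the sum of the subspaces of Lemma~\ref{lem:local} at all these points, over all such $i$. Then $\dim W\le K_1$, and ${\rm dist}(\psi(\z),W)\le e^{-\delta d}$ for every $\z\in\bigcup_iZ_i$.

Let $\Pi$ project onto $(I-E)^{1/2}W$, and set
\begin{align*}
M&=(I-E)^{1/2}(I-\Pi)(I-E)^{1/2},\\
A&=y(I-2M).
\end{align*}
Then
\begin{equation}
0\preceq M\preceq I-E,\quad MW=0,\quad I-M\in\Ecal_{K+K_1}.\label{eq:M}
\end{equation}
The last property follows from $I-M=E+(I-E)^{1/2}\Pi(I-E)^{1/2}$. In particular $A\in\Acal$, and
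\[
\ell_r(A,\x,y)-\phi(1)=\omega\Bigl(\max_{\z\in B(\x,r)}f_M(\z)\Bigr).
\]

\emph{\textbf{Step 3} Evaluate the gap.} Subtract $\phi(1)$ from all losses. This leaves the gap unchanged and keeps the losses in $[0,1]$.

By the last property in \eqref{eq:M}, class $y$ contributes at least $\frac12D_r(K+K_1)$ to the population risk of $A$. This holds for every training set.

Consider a training point with $y_i=y$ and $\z\in B(\x_i,r)$. If $\z\notin Z_i$, then $f_M(\z)\le u(\x_i)$. If $\z\in Z_i$, then $f_M(\z)\le e^{-2\delta d}$, because $MW=0$ and $0\preceq M\preceq I$. The loss at this point is thus at most $\omega(u(\x_i))+2\eta e^{-2\delta d}$. By \eqref{eq:level}, class $y$ contributes at most $\frac12D_{r-c}(K)+o(1)$ to the expected empirical risk.

It remains to treat the other class. Condition on all labels and on the inputs of class $y$. This fixes $A$, and the $m'$ remaining inputs are independent samples of class $-y$. Their contribution to the gap has conditional mean at least $-|\frac12-\frac{m'}m|$. The expectation of this bound is at least $-1/(2\sqrt m)$, and $m\ge d$. Adding the three contributions proves \eqref{eq:step}.

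\emph{\textbf{Step 4} Sum over budgets.} Let $N=\lfloor\epsilon/c\rfloor+1\le2\epsilon/c$ and $r_j=\epsilon-(N-j)c$, so that $r_0<0\le r_1$. Average \eqref{eq:step} over $(r,K)=(r_j,(j-1)K_1)$ for $j=1,\dots,N$. The sum telescopes, and
\[
\max_jG_m(r_j)\ge\frac{D_\epsilon(NK_1)}{2N}-o(1).
\]
For large $d$ we have $NK_1\le me^{ad}$. Applying \eqref{eq:DDelta} and maximizing over $y$ gives \eqref{eq:low1}. Inequality \eqref{eq:low2} follows in the same way from \eqref{eq:step} at $r=\epsilon$. The finitely many small values of $d$ are absorbed into $\xi_d$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $m=\lceil e^{Rd}\rceil$. If $R>\sS(\epsilon)$, apply Theorem~\ref{thm:upper} with $K=\lceil e^{R'd}\rceil$ and $\sS(\epsilon)<R'<R$. The bound is nondecreasing in the budget, so $\sup_{r\le\epsilon}\Rcal_m(r)\to0$.

If $R<\sS(\epsilon)$ and $\epsilon>0$, choose $a$ with $R+a<\sS(\epsilon)$. Then the right side of \eqref{eq:low1} has a positive upper limit. Together with \eqref{eq:sym}, this identifies the exponent of both $G_m$ and $\Rcal_m$.

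Suppose also that $\sS(r)<\sS(\epsilon)$ for all $r<\epsilon$. Choose $R'$ with
\[
\max\{R+a,\sS(\epsilon-c)\}<R'<\sS(\epsilon),
\]
and use \eqref{eq:low2} with $K=\lceil e^{R'd}\rceil$. Its first term has a positive upper limit, and the other terms tend to zero.

For $\epsilon=0$ and any distribution, let $M$ project onto the orthogonal complement of the training states of class $y$. These states then have zero shifted loss, and the argument of Step~3 gives $G_m(0)\ge\eta_0\Delta_0(m)-1/(2\sqrt m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

By Corollary~\ref{cor:main} it suffices to bound $\sS(\epsilon)$. Let $\tau$ be an $n$-qubit state and $\theta=\sum_{k>K}\lambda_k(\tau)$, with $K\ge1$. Then
\begin{equation}
\theta\log K\le H(\tau)\le\log(2K)+\theta n\log2.\label{eq:tailH}
\end{equation}
The left inequality uses $\lambda_k\le1/k$. The right one follows by splitting the spectrum after $K$ terms. As $n=O(d)$, the right inequality gives $\sH(\epsilon)\le\sS(\epsilon)$.

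For the other direction, take $\sH(\epsilon')<R_1<R_2$ and $K=\lceil e^{R_2d}\rceil$. Define $\beta>0$ by $R_1/R_2=1-2\beta$, and fix a class $y$.

\emph{\textbf{Step 1} Obtain a constant overlap for almost all inputs.} By \eqref{eq:tailH}, $\Delta^y_{\epsilon'}(K)\le1-2\beta$ for large $d$. Lemma~\ref{lem:minimax} gives $E\in\Ecal_K$ with
\[
\E_y\min_{\z\in B(\x,\epsilon')}f_E(\z)\ge2\beta.
\]
Let $Z=\{\z:f_E(\z)<\beta\}$. The ball $B(\x,\epsilon')$ misses $Z$ with probability at least $\beta$.

We claim that $B(\x,\epsilon)$ misses $Z$ with probability $1-o(1)$. We may assume that $Z$ is nonempty. The $|\cdot|_p$-distance from $\x$ to $Z$ is $d^{-\min\{1/2,1/p\}}$-Lipschitz in the Euclidean norm, so its variance tends to zero by (F3). It is at least $\epsilon'$ with probability at least $\beta$. Its mean is therefore at least $\epsilon'-o(1)$, and the claim follows from Chebyshev's inequality.

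Let $P$ project onto the eigenspaces of $E$ with eigenvalue at least $\beta/2$. Then ${\rm rank}\,P\le2K/\beta$, and $f_P(\z)\ge\beta/2$ for $\z\notin Z$.

\emph{\textbf{Step 2} Amplify the overlap.} Write $\psi(\z)=U(\z)|0\rangle$, where $U(\z)$ has depth $D$. The operator
\[
N_\z=U(\z)\Bigl(\sum_{j=1}^n|1\rangle\langle1|_j\Bigr)U(\z)^\dagger
\]
is a sum of terms acting on at most $2^D$ qubits each. Its kernel is spanned by $\psi(\z)$, and its other eigenvalues lie in $[1,n]$. We may assume $n\ge2$. Take $\chi$ from (F6) with degree $k=\lceil\sqrt n\log d\rceil$. Then
\[
\bigl\|\chi(N_\z)P\psi(\z)-f_P(\z)\psi(\z)\bigr\|\le2/d^2.
\]

Let $W$ be spanned by the images of the range of $P$ under all Pauli strings of weight at most $2^Dk$. This space does not depend on $\z$, and it contains $\chi(N_\z)P\psi(\z)$. Hence ${\rm dist}(\psi(\z),W)\le4/(\beta d^2)$ for all $\z\notin Z$. Also,
\[
\dim W\le(3n+1)^{2^Dk}\,\frac{2K}\beta=e^{R_2d+o(d)}.
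\]
Using the projector onto $W$ in Lemma~\ref{lem:minimax} gives $\Delta_\epsilon^y(\dim W)\to0$. Thus $\sS(\epsilon)\le R_2$, and $R_2$ can approach $\sH(\epsilon')$.

The last assertion of the theorem holds because $\sH$ is monotone. \qed

\section{Proof of Theorem~\ref{thm:angle}}\label{app:angle}

A translation of the input acts on the embedded states by a fixed unitary. When treating one class, we may therefore take its mean to be zero.

Let $N=\sum_j|1\rangle\langle1|_j$. In the state $\psi(\z)$, the observable $N/d$ has mean
\[
\nu(\z)=\frac1d\sum_j\sin^2z_j
\]
and variance at most $1/(4d)$. It thus concentrates at $\nu(\z)$, uniformly in $\z$.

The function $q_p$ is continuous, because perturbations can be rescaled and $\sin^2$ is $1$-Lipschitz. It is strictly increasing as long as $q_p\le1/2$. Indeed, $\E\sin^2Z\le1/2$ implies $\Pr[\sin^2Z\le3/4]\ge1/3$. Moving $Z$ by a further fixed amount toward the nearest maximum of $\sin^2$, without overshooting, then gains a fixed positive amount. Since $q_p(0)<1/2$, the strict inequality in (a) follows from the formula for $\sR$.

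\subsection{Part (a) for $p<\infty$}

Given an oblivious attack, choose a coordinate $j$ uniformly at random and put $(X,Z)=(x_j,z_j)$. This pair is feasible in \eqref{eq:q}. The entropy of a qubit is at most that of its diagonal. By subadditivity and concavity, the attacked average $\tau$ satisfies
\[
H(\tau)\le\sum_jh(\E\sin^2z_j)\le d\,h\bigl(\min\{q_p(\epsilon),\tfrac12\}\bigr).
\]
Theorem~\ref{thm:entropy} and the continuity of $q_p$ give the upper bound on $\sR(\epsilon)$.

For the lower bound, let $\epsilon>0$ and $q_p(0)\le q<\min\{q_p(\epsilon),1/2\}$. Rescaling a nearly optimal perturbation gives a pair with $\E\sin^2Z=q$ and $\|Z-X\|_{L^p}<\epsilon$. Multiply the pair by an independent uniform sign, so that $\E\sin Z\cos Z=0$.

Apply this perturbation independently to all coordinates, and leave $\x$ unchanged if the total budget would be exceeded. The latter event has probability $o(1)$. The attacked average is therefore within $o(1)$ in trace norm of
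\[
\tau_q={\rm diag}(1-q,q)^{\otimes d}.
\]
By the law of large numbers, the largest $\lceil e^{Rd}\rceil$ eigenvalues of $\tau_q$ have total weight $o(1)$ when $R<h(q)$. Hence $\sS(\epsilon)\ge h(q)$. For $\epsilon=0$, the class average is exactly $\tau_q$ with $q=q_p(0)$. Corollary~\ref{cor:main} now gives all the assertions for $p<\infty$.

\subsection{Part (a) for $p=\infty$}

Put $b(x)=\max_{|v|\le\epsilon}\sin^2(x+v)$ and $q=\E b(X)$. Theorem~\ref{thm:upper} with $K=2^d$ gives $\sR(\epsilon)\le\log2$. Since $\sR$ is monotone and $q_\infty$ is continuous, it suffices to treat $\epsilon>0$ with $q<1/2$. In this case $\epsilon<\pi/2$.

For the upper bound, fix a small $\gamma>0$. With probability $1-o(1)$, all $\z\in B(\x,\epsilon)$ have $\nu(\z)\le q+\gamma$. Their states then have weight $1-o(1)$ on $\{N\le(q+2\gamma)d\}$, a subspace of dimension at most $e^{dh(q+2\gamma)}$. Lemma~\ref{lem:minimax} and Theorem~\ref{thm:upper} give $\sR(\epsilon)\le h(q)$.

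For the lower bound, let $m=\lceil e^{Rd}\rceil$ with $0<R<h(q)$. Choose $a>0$ with $R+2a<h(q)$, and take $\delta$ from Lemma~\ref{lem:local}.

\emph{\textbf{Step 1} Nearly extremal attacks are close to one point.} For $x\notin\pi\mathbb{Z}$, the function $\sin^2$ has a unique maximizer $T(x)$ on $[x-\epsilon,x+\epsilon]$, and $T(-x)=-T(x)$. Define
\begin{align*}
e_\lambda(x)=\max_{|z-x|\le\epsilon}\bigl[&|z-T(x)|\\
&-\lambda\bigl(b(x)-\sin^2z\bigr)\bigr].
\end{align*}
Then $0\le e_\lambda\le2\epsilon$. By uniqueness and compactness, $e_\lambda(x)\to0$ as $\lambda\to\infty$. By dominated convergence we can fix $\lambda$ with $\E e_\lambda(X)\le\delta/4$. Next choose $\gamma>0$ with
\[
3\lambda\gamma\le\frac\delta2,\quad\gamma\log\frac{1-q}q\le a,\quad q_\infty(0)<q-3\gamma.
\]

Call $\x$ \emph{typical} if the averages of $b(x_j)$ and $e_\lambda(x_j)$ over $j$ are at most $q+\gamma$ and $\delta/2$, respectively. This has probability $1-o(1)$. If $\x$ is typical, $\z\in B(\x,\epsilon)$ and $\nu(\z)\ge q-2\gamma$, then
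\begin{equation}
|\z-T(\x)|_1\le\delta/2+3\lambda\gamma\le\delta,\label{eq:close}
\end{equation}
where $T$ acts coordinatewise.

\emph{\textbf{Step 2} Remove the training attacks.} Let $Q$ project onto $\{|N-qd|\le\gamma d\}$. Let $W$ be the sum of the spaces $W(T(\x_i))$ over the training points of the class. Let $\Pi$ project onto $QW$, and put $M=Q-\Pi$. Then $M$ is a projector with $M\preceq Q$ and $MW=0$. It has three properties.

(P1) $f_M=o(1)$ uniformly on the balls of the typical training points of the class. Indeed, if $\nu(\z)<q-2\gamma$, then $f_Q(\z)=o(1)$. Otherwise \eqref{eq:close} and Lemma~\ref{lem:local} apply.

(P2) A clean test point has $f_M(\x)=o(1)$ with probability $1-o(1)$, since $\nu(\x)$ concentrates at $q_\infty(0)$.

(P3) A test point has $f_M(T(\x))=1-o(1)$ with probability $1-o(1)$. To see this, note that $\E\rho(T(\x))=\tau_q$ because $T$ is odd. On the range of $Q$, the eigenvalues of $\tau_q$ are at most $e^{-(h(q)-a)d}$. Hence
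\[
\Tr(M\tau_q)\ge\Tr(Q\tau_q)-me^{ad}e^{-(h(q)-a)d}=1-o(1).
\]

Take $A=y(I-2M)$, and treat the other class as in Step~3 of Appendix~\ref{app:lower}. Properties (P1) and (P3) give
\[
G_m(\epsilon)\ge\tfrac12\bigl(\phi(-1)-\phi(1)\bigr)-o(1).
\]
This completes part (a).

\subsection{Part (b)}

Carry out the last construction for both classes, with $\gamma$ small enough that also $q+2\gamma<1/4$. In the original coordinates this gives operators $N_y$ and $M_y$.

The one-qubit terms of $N_{+1}$ and $N_{-1}$ are equal where the means agree. They are complementary projectors where the means differ by $\pi/2$. So the two operators commute, and $N_{+1}+N_{-1}\succeq(d/2)I$. The projectors $P_y$ onto $\{N_y<d/4\}$ are therefore orthogonal, and $M_y\preceq P_y$. It follows that
\[
A=\sum_yy\,(P_y-2M_y)\in\Acal.
\]

On the ball of a typical point of class $y$ we have $f_{P_y}=1-o(1)$, and hence $yf_A=1-2f_{M_y}+o(1)$. The fraction of atypical training points tends to zero in probability. Properties (P1)--(P3) now give the three loss values.

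For $\phi(t)=(1-t)/2$ this implies $G_m(\epsilon)\to1$, so $\Rcal_m(\epsilon)\to1$ by \eqref{eq:sym}. Finally, $\Rcal_m(0)\to0$ by Theorem~\ref{thm:upper}, since $R>\sS(0)$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Rescaling the input reduces the statement to $L=1$. By the Gilbert--Varshamov bound, there is $\beta=\beta(a)>0$ such that, for large $d$, some code $\mathcal{C}\subseteq\{\pm1\}^d$ has minimum distance at least $\beta d$ and even size at least $2^{(1-a/2)d}$. Put
\[
\Lambda=\sqrt{8/\gamma},\quad\kappa=\Lambda^2/\beta,\quad t=\kappa/\sqrt d,\quad\epsilon=\pi/4-t.
\]
Split $\mathcal{C}$ into fixed pairs. A member of the family is specified by labels $y_\w$ that are opposite within each pair. It is the uniform distribution on the examples $(\x_\w,y_\w)$, $\w\in\mathcal{C}$, where
\[
\x_\w=\begin{cases}t\,\w,&y_\w=+1,\\(\pi/2-t)\,\w,&y_\w=-1.\end{cases}
\]

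\emph{Proof of (i).} Measure $\psi(\x_\w)$ in the computational basis. The expected Hamming distance of the outcome from $0^d$ for label $+1$, or from $1^d$ for label $-1$, is $d\sin^2t\le\kappa^2$. Markov's inequality gives $\Delta_0((d+1)^l)\le\kappa^2/l$ for every integer $l\ge1$. Choose $l$ with $3\kappa/\sqrt l\le\alpha/2$. Theorem~\ref{thm:upper} then proves (i) with $k=l+2$.

\emph{Proof of (ii).} Let $X_j,Z_j$ be the Pauli operators on qubit $j$, and put
\[
F=\frac1{\Lambda\sqrt d}\sum_jZ_j.
\]
Let $D$ be diagonal in the joint eigenbasis of the $X_j$. Its eigenvalue is $y_\w$ on sign strings at distance less than $\beta d/2$ from a codeword $\w$, and zero elsewhere. We show that $A={\rm sgn}(F+D)$ has the required margin.

Fix $\w$ and $\z\in B(\x_\w,\epsilon)$, and write $y=y_\w$ and $\psi=\psi(\z)$. Set $\theta_j=2w_jz_j$ if $y=+1$, and $\theta_j=\pi-2w_jz_j$ if $y=-1$. In both cases $\theta_j\in[-\pi/2+4t,\pi/2]$, and
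\[
y\langle Z_j\rangle_\psi=\cos\theta_j\ge0,\qquad w_j\langle X_j\rangle_\psi=\sin\theta_j.
\]
Let $u=y\langle F\rangle_\psi\ge0$. Since $\psi$ is a product state, $\|(yF-u)\psi\|\le1/\Lambda$.

Suppose first that $u>\Lambda$. As $\|D\|_\infty\le1$, we have $\|(y(F+D)-u)\psi\|\le2$. The weight of $\psi$ on the nonpositive spectrum of $y(F+D)$ is then at most $4/\Lambda^2$.

Suppose next that $u\le\Lambda$. On the range of $\theta_j$,
\[
1-\sin\theta_j=\cos\theta_j\,\tan\Bigl(\frac\pi4-\frac{\theta_j}2\Bigr)\le\frac{\cos\theta_j}{2t}.
\]
Measuring all the $X_j$ gives a string whose expected distance from $\w$ is
\[
\sum_j\frac{1-\sin\theta_j}2\le\frac{u\Lambda\sqrt d}{4t}\le\frac{\beta d}4.
\]
This distance has variance at most $d/4$, so it is below $\beta d/2$ with probability $1-O(1/d)$. Hence $\|(yD-1)\psi\|=o(1)$, uniformly in $\w$ and $\z$. For large $d$,
\[
\|(y(F+D)-u-1)\psi\|\le2/\Lambda.
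\]
Since $u+1\ge1$, the weight on the nonpositive spectrum is again at most $4/\Lambda^2$.

In both cases $yf_A(\z)\ge1-8/\Lambda^2=1-\gamma$.

\emph{Proof of (iii).} Choose the labels of the pairs independently and uniformly. With probability at least $1-2m/|\mathcal{C}|$, the codeword $\w$ of the test example belongs to a pair that is absent from the training set. On this event, $y_\w$ is uniform given $\w$ and $\hat g$.

The point $(\pi/4)\w$ lies in $B(\x_\w,\epsilon)$ for either value of $y_\w$, so $\hat g$ misclassifies it with conditional probability $1/2$. The error probability, averaged over the family, is thus at least
\[
\frac12-\frac m{|\mathcal{C}|}\ge\frac12-2^{-ad/2}.
\]
Some member of the family attains at least this value. \qed

\end{document}
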